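\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newtheorem{defi}{Definition}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ccE{{\cal E}}
\def\ccF{{\cal F}}
\def\ccL{{\cal L}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\SMP{\mathrm{SMP}}
\def\step#1{\smallskip\noindent{\bf Step #1} }

\begin{document}

\title{\bf Tensorization of the Sudakov minoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Sudakov minoration passes from independent symmetric random vectors with regular moments to their product. The constant depends neither on the number of factors nor on their dimensions, and log-concavity is not assumed. The same holds for the weaker minorations which require $\exp(f(p))$ points, where $f(p)/p\gs 1$ is nondecreasing. Consequently all powers of a symmetric vector satisfy the usual minoration with one constant if and only if the vector satisfies it and has regular moments. We then study the converse of the Sudakov conjecture. If such a vector in $\R^n$ is unconditional, its moments agree with those of a log-concave vector up to a factor $O(\log^2 n)$, and a factor of order $\log n$ cannot be avoided.
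\end{abstract}

\section{Introduction}\label{sect0}

Let $X$ be a symmetric random vector in $\R^n$ with all moments finite. For a finite set $T\subset\R^n$ we write
$$
X_t=\langle t,X\rangle,\qquad W_X(T)=\E\max_{t\in T}X_t .
$$
The union bound gives $W_X(T)\ls |T|^{1/p}\max_{t\in T}\|X_t\|_p$. The Sudakov minoration is the reverse estimate for separated sets. As in \cite{Bed1}, we allow the required number of points to exceed $e^p$. A function $f:[1,\infty)\to[1,\infty)$ is called a \emph{profile} if $f(p)/p$ is nondecreasing and at least $1$.

\begin{defi}
Let $f$ be a profile and $0<\kappa\ls 1$. The vector $X$ satisfies $\SMP(f,\kappa)$ if for all $p\gs1$, $A>0$ and finite $T$ the conditions
$$
|T|\gs \exp(f(p)),\qquad \|X_t-X_s\|_p\gs A\;\;\mbox{for}\;s,t\in T,\ s\neq t,
$$
imply $W_X(T)\gs\kappa A$. For $f(p)=p$ we write $\SMP(\kappa)$.
\end{defi}

\noindent The vector $X$ is called \emph{$\alpha$-regular} if
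\begin{equation}\label{reg}
\|X_t\|_p\ls\alpha\frac pq\|X_t\|_q\quad\mbox{for}\;t\in\R^n,\ 1\ls q\ls p.
\end{equation}
Log-concave vectors are regular with an absolute constant. Lata{\l}a \cite{Lat2} and Mendelson, Milman and Paouris \cite{MMP} conjectured that they also satisfy $\SMP(c)$. Let us list the results closest to ours.
\begin{enumerate}
\item Gaussian, Bernoulli and exponential coordinates. The minoration is due to Sudakov \cite{Sud} and Talagrand \cite{Tal1,Tal2}.
\item Independent coordinates. Lata{\l}a \cite{Lat1} treated log-concave tails. Lata{\l}a and Tkocz \cite{LT} treated $\alpha$-regular variables and showed that regularity is necessary in the identically distributed case. Another proof of sufficiency is in \cite{Bed1}, which asks for an argument avoiding the induction of \cite{Lat1}.
\item Independent blocks. Bednorz \cite{Bed2} proved the minoration for products of radial-type log-concave measures.
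\item Unconditional log-concave vectors. The profile $f(p)=p^2$ was obtained in \cite{Lat2,Bed1}. A proof for $f(p)=p$, which uses the common witnesses of \cite{Bed1}, was recently proposed in \cite{BMM1}. See also \cite{Sup}.
\end{enumerate}
These results concern scalar coordinates or special log-concave laws. We ask instead what the property itself implies, namely whether it is stable under products and whether it forces log-concavity.
\smallskip

\noindent Our main result, Theorem \ref{main}, answers the first question. If $X^1,\dots,X^m$ are independent, symmetric and $\alpha$-regular, and each satisfies $\SMP(f,\kappa)$, then $(X^1,\dots,X^m)$ satisfies $\SMP(f,\kappa')$ with the same profile and with $\kappa'$ depending only on $\alpha$ and $\kappa$. For $f(p)=p$ regularity is also necessary for repeated factors, so we obtain a characterization of the vectors whose powers satisfy the minoration uniformly (Corollary \ref{iff}). The proof uses no earlier minoration. Applied to one-dimensional factors it gives the minorations in 1 and 2 above. It also covers, for instance, independent Haar orthogonal matrices of arbitrary sizes.

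The idea is to replace the set $T$ by a probability measure and the maximum by a coupling which is charged for the information it uses. In this form the minoration tensorizes by the chain rule. Couplings with a prescribed law of the index and rate--distortion functionals were applied to suprema of Gaussian and scalar canonical processes in \cite{Liu,Bay,BMM2,HWW}, and to unconditional log-concave vectors in \cite{Sup}. Building a coupling one factor at a time goes back to Marton \cite{Mar}. The new step is Proposition \ref{oneblock}, which derives an information inequality with no additive error from the minoration for sets.
\smallskip

\noindent The second question is the converse of the Sudakov conjecture. In dimension one, regular variables have the moments of log-concave ones up to constants. We show that in $\R^n$ an unconditional regular vector with $\SMP(\kappa)$ satisfies the Bobkov--Nazarov domination of moments up to a factor $O(\log n)$, which is sharp. It also has the moments of a log-concave vector up to a factor $O(\log^2n)$, and here at least $c\log n$ is needed (Theorems \ref{conv} and \ref{harm}). Even when the coordinates are dominated by independent exponentials, the expected suprema may differ from those of every centered log-concave vector by a factor $c\sqrt{\log n}$ (Theorem \ref{tree}). We do not close the gap between $\log n$ and $\log^2n$. We prove no converse without unconditionality, and we do not address the conjecture for a single general log-concave vector.
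\smallskip

\noindent Section \ref{sect1} gathers the moment estimates. In Section \ref{sect2} we pass from sets to couplings, and in Section \ref{sect3} we prove the main theorem. Sections \ref{sect4} and \ref{sect5} deal with the converse. The letters $c,C$ stand for positive absolute constants and $K$ for constants depending only on $\alpha$ and $\kappa$. Their values may change from line to line, and $\sim$ means equivalence up to absolute constants.

\section{Basic tools}\label{sect1}

\subsection{Regular moments}

For a random variable $S\gs0$ and $p\gs1$ we have
\begin{equation}\label{mom}
\|S\|_p\ls p+\log\E e^S .
\end{equation}
Indeed, put $\ell=\log\E e^S$ and $\theta=p/(p+\ell)$. Then $S^p\ls(p/(e\theta))^pe^{\theta S}$ and $\E e^{\theta S}\ls e^{\theta\ell}\ls e^p$.

\begin{lema}\label{laplace}
Let $X$ be symmetric and $\alpha$-regular, and put $\varphi(u)=\log\E\exp(X_u/(6\alpha))$. Then for all $u$ and $q\gs1$:
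\begin{enumerate}
\item if $\varphi(u)>q$, then $\|X_u\|_q>q$;
\item $\min\{\varphi(u),1\}\ls\|X_u\|_1^2$;
\item $\P(X_u\gs\frac12\|X_u\|_q)\gs(6\alpha)^{-2q}$.
\end{enumerate}
\end{lema}
\begin{dwd}
If $\|X_u\|_q\ls q$, then $\|X_u\|_{2k}\ls\max\{q,2k\alpha\}$ for every $k\gs1$. Expanding the exponential we get
$$
e^{\varphi(u)}\ls\cosh(q/6)+\sum_{k\gs1}(e/6)^{2k}\ls e^q.
$$
If $\sigma=\|X_u\|_1\ls1$, then $\|X_u\|_{2k}\ls2k\alpha\sigma$, so $\varphi(u)\ls\sum_{k\gs1}(e\sigma/6)^{2k}\ls\sigma^2$. Finally, by symmetry and the Paley--Zygmund inequality for $|X_u|^q$, the probability in 3 is at least $\frac18(2\alpha)^{-2q}$.
\end{dwd}

\noindent We use freely that Bernoulli sums and symmetric variables with log-concave tails are regular with an absolute constant. We also use two elementary facts. First, $W_X(\{s,t\})=\frac12\|X_{t-s}\|_1$. Second, a maximal separated subset gives the following covering form of the minoration:
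\begin{equation}\label{cover}
\begin{array}{c}
\mbox{under $\SMP(\kappa)$, for $q\gs1$ a finite set $T$ is covered by fewer than $e^q$ balls}\\
\mbox{of the form $\{t:\|X_{t-s}\|_q\ls 2W_X(T)/\kappa\}$ with $s\in T$.}
\end{array}
\end{equation}

\subsection{Unconditional vectors}

Let $\va=(\va_i)$ be independent signs and $\ccE=(\ccE_i)$ independent symmetric exponentials, $\P(|\ccE_i|\gs u)=e^{-u}$. We write $|t|$ for the vector of absolute values, $|t|_r$ for the $\ell_r$ norm, and $|X|_t=\sum_i|t_i||X_i|$. Inequalities between vectors are coordinatewise. Given $p\gs1$, let $t'$ be the restriction of $t$ to its $\lfloor p\rfloor$ largest coordinates in absolute value, and let $t''=t-t'$. By \cite{Hit} and \cite{GK},
$$
\|\va_t\|_p\sim|t'|_1+\sqrt p\,|t''|_2,\qquad \|\ccE_t\|_p\sim p|t|_\infty+\sqrt p\,|t|_2 .
$$
Since $p|t''|_\infty\ls2|t'|_1$, it follows that
\begin{equation}\label{hit1}
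|t'|_1+p|t''|_\infty+\|\ccE_{t''}\|_p\ls C\|\va_t\|_p,
\end{equation}
\begin{equation}\label{hit2}
\langle|t|,a\rangle\ls C\|\va_t\|_p\quad\mbox{if}\;\;|a|_\infty\ls1,\ |a|_2^2\ls2p .
\end{equation}
Let $X$ be unconditional, that is, invariant in law under changes of signs of the coordinates. Jensen's inequality and the contraction principle give $\|X_{t1_J}\|_p\ls\|X_t\|_p$ for every set $J$, and
\begin{equation}\label{contr}
\|X_t\|_p\gs\min_i\E|X_i|\,\|\va_t\|_p,\qquad W_X(T)\gs\min_i\E|X_i|\,W_\va(T).
\end{equation}
Fixing the signs on the support of $t$ we get
\begin{equation}\label{sparse}
\big\||X|_t\big\|_p\ls2\|X_t\|_p\quad\mbox{if $t$ has at most $p$ nonzero coordinates.}
\end{equation}

\subsection{Information}

We denote by $I(\cdot\,;\cdot)$ the mutual information and by $D(\cdot\|\cdot)$ the relative entropy, both with natural logarithms. We need the chain rule, the data processing inequality, and the bound $I(U;S)\ls\E D(\mathrm{law}(S|U)\|\rho)$, valid for every probability measure $\rho$. We also need the Gibbs principle. For probability measures $\nu,\rho$ on a finite set and a function $\psi$,
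\begin{equation}\label{gibbs}
D(\nu\|\rho)+\int\psi\,d\nu\gs-\log\int e^{-\psi}d\rho,
\end{equation}
with equality when $\nu$ is proportional to $e^{-\psi}\rho$.

\section{From sets to couplings}\label{sect2}

In this section $X$ is a symmetric integrable vector in $\R^n$. Regularity is not assumed, and we work with a general cost.

\begin{defi}
An even function $\varphi:\R^n\to[0,\infty)$ with $\varphi(0)=0$ is a \emph{$\gamma$-cost} for $X$ if the following hold for all $r\gs1$ and $u\in\R^n$.
\begin{itemize}
\item[(H1)] If $T$ is finite, $|T|\gs e^r$ and $\varphi(t-s)>r$ for distinct $s,t\in T$, then $W_X(T)\gs\gamma r$.
\item[(H2)] If $\varphi(u)>r$, then there is an event $B$, possibly on an extended probability space, with $\P(B)=e^{-r}$ and $\E(X_u|B)\gs\gamma r$.
\item[(H3)] $\E|X_u|\gs\gamma\sqrt{\min\{\varphi(u),1\}}$.
\end{itemize}
\end{defi}

\noindent For a finitely supported probability measure $\rho$ on $\R^n$ define
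$$
V(\rho)=\sup\Big\{\E\langle U,X\rangle-\frac18I(U;X)\Big\},
$$
where the supremum runs over all couplings of $X$ with a vector $U$ of law $\rho$. Define also
$$
r(t)=-\log\int e^{-\varphi(t-s)}\rho(ds),\qquad R(\rho)=\int r\,d\rho .
$$
The independent coupling shows that $V\gs0$.

\begin{lema}\label{concave}
Let $\rho_j$ be finitely many probability measures and $\lambda_j\gs0$. If $\rho\gs\sum_j\lambda_j\rho_j$, then $V(\rho)\gs\sum_j\lambda_jV(\rho_j)$.
\end{lema}
\begin{dwd}
Since $V\gs0$, we may add the normalized remainder and assume equality of the measures. Choose an index $J$ with probabilities $\lambda_j$, and on $\{J=j\}$ use a coupling for $\rho_j$. Then $X$ is independent of $J$. Hence $I(U;X)\ls I(J,U;X)=I(U;X|J)$, and the claim follows.
\end{dwd}

\begin{prop}\label{oneblock}
If $\varphi$ is a $1$-cost for $X$, then $R(\rho)\ls600\,V(\rho)$ for every finitely supported probability measure $\rho$.
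\end{prop}
\begin{dwd}
For $p\in\{32,64,128,\dots\}$ let $T_p=\{t:p\ls r(t)<2p\}$ and $\pi_p=\rho(T_p)$. When $\pi_p>0$, let $\rho_p$ be $\rho$ conditioned on $T_p$. Then
\begin{equation}\label{split}
R(\rho)\ls32\int\min\{r,1\}\,d\rho+2\sum_pp\,\pi_p ,
\end{equation}
and by Markov's inequality
\begin{equation}\label{ball}
\rho\{s:\varphi(t-s)\ls p/2\}\ls e^{-p/2}\quad\mbox{for}\;t\in T_p.
\end{equation}
Call $p$ \emph{heavy} if $\pi_p\gs e^{-p/4}$ and \emph{light} otherwise. We use three different decompositions of $\rho$.

\step{1} \emph{Small scales.} Fix $s,t$ and put $\theta^2=\min\{\varphi(t-s),1\}$ with $\theta\gs0$. Given $X$, let $U=t$ with probability $\frac12(1+\theta\,\mathrm{sign}X_{t-s})$ and $U=s$ otherwise. Then $U$ has law $\frac12(\delta_s+\delta_t)$ and $I(U;X)\ls\theta^2$. By (H3), $\E\langle U,X\rangle=\frac\theta2\E|X_{t-s}|\gs\frac12\theta^2$. So $V(\frac12(\delta_s+\delta_t))\gs\frac38\theta^2$. Averaging over $(s,t)$ with respect to $\rho\otimes\rho$ and using Lemma \ref{concave} we get
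\begin{equation}\label{s1}
V(\rho)\gs\frac38\iint(1-e^{-\varphi(t-s)})\,\rho(ds)\rho(dt)=\frac38\int(1-e^{-r})\,d\rho\gs\frac3{16}\int\min\{r,1\}\,d\rho .
\end{equation}

\step{2} \emph{Heavy scales.} Let $p$ be heavy and $N=\lceil2e^{p/16}\rceil$. Then $N\ls3e^{p/16}$ and $\log N\ls p/8$. Sample $t_1,\dots,t_N$ independently from $\rho_p$. By (\ref{ball}), the probability that $\varphi(t_i-t_j)\ls p/2$ for some $i\neq j$ is at most $\frac12N^2e^{-p/4}\ls\frac12$.

Fix a sample with no such pair and let $\nu$ be the uniform measure on it. For a subset $B$ of the sample with $|B|\gs N/2$, let $\nu_B$ be the law of a point of $B$ which maximizes $X_t$. By (H1) with $r=p/16$,
$$
V(\nu_B)\gs W_X(B)-\frac18\log N\gs\frac p{32}.
$$
The measure $\nu_B$ may be far from uniform, so we pack several such measures under $\nu$. Start from the zero measure. Let $B$ be the set of points whose current mass is less than $1/N$. Add a multiple of $\nu_B$ until another point reaches mass $1/N$ or the total mass reaches $1/2$, and repeat. As long as the total mass is below $1/2$ we have $|B|>N/2$. After at most $N$ rounds we obtain $\sum_j\lambda_j\nu_{B_j}\ls\nu$ with $\sum_j\lambda_j=1/2$. Thus $V(\nu)\gs p/64$ by Lemma \ref{concave}.

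The empirical measure of the sample has mean $\rho_p$. Two more applications of the lemma give $V(\rho_p)\gs p/128$ and
\begin{equation}\label{s2}
V(\rho)\gs\frac1{128}\sum_{p\ \mathrm{heavy}}p\,\pi_p .
\end{equation}

\step{3} \emph{Light scales.} Let $p$ be light with $\pi_p>0$, and put $\eta_p=e^{-p/8}$. Suppose that $\varphi(t-s)>p/2$. Take the event $B$ from (H2) for $u=t-s$ and $r=p/8$. Let $U=t$ on $B$ and $U=s$ off $B$. Then
$$
\E\langle U,X\rangle=\E X_{t-s}1_B\gs\frac{\eta_pp}8,\qquad I(U;X)\ls\eta_p\Big(1+\frac p8\Big)\ls\frac{\eta_pp}4,
$$
where the information is bounded by the entropy of $U$. So $V(\eta_p\delta_t+(1-\eta_p)\delta_s)\gs\eta_pp/16$. Now draw $t$ from $\rho_p$ and $s$ from $\rho$ independently. By (\ref{ball}), $\varphi(t-s)>p/2$ with probability at least $1/2$. Hence the measure $\nu_p=\eta_p\rho_p+(1-\eta_p)\rho$ satisfies $V(\nu_p)\gs\eta_pp/32$. Since $\pi_p/\eta_p\ls e^{-p/8}$ for light $p$,
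$$
\sum_{p\ \mathrm{light}}\frac{\pi_p}{2\eta_p}\,\nu_p\ls\frac12\rho+\frac12\sum_pe^{-p/8}\rho\ls\rho .
$$
Therefore
\begin{equation}\label{s3}
V(\rho)\gs\frac1{64}\sum_{p\ \mathrm{light}}p\,\pi_p .
\end{equation}
Inserting (\ref{s1}), (\ref{s2}) and (\ref{s3}) into (\ref{split}) gives $R(\rho)\ls(171+256+128)V(\rho)$.
\end{dwd}

\section{Independent blocks}\label{sect3}

Throughout this section $X^i$ is a random vector in $\R^{n_i}$ and $X=(X^1,\dots,X^m)$. Points of the product space are written as $t=(t^1,\dots,t^m)$. We first show that costs add.

\begin{theo}\label{costs}
Let $X^1,\dots,X^m$ be independent, symmetric and integrable, and let $\varphi_i$ be a $\gamma$-cost for $X^i$. Put $\Phi(u)=\sum_i\varphi_i(u^i)$. Then for every nonempty finite set $T$ there is a point $s$ such that
$$
\frac1{|T|}\sum_{t\in T}e^{-\Phi(t-s)}\gs\exp\Big(-\frac{1200}\gamma W_X(T)\Big).
$$
\end{theo}
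\begin{dwd}
After rescaling $X$ we may assume that $\gamma=1$. Let $\tau$ be uniform on $T$. We construct finitely valued variables $H_i=(L_i,S^i)$ one after another, and write $H_{<i}=(H_1,\dots,H_{i-1})$.

\step{1} \emph{The construction.} Fix a value of $H_{<i}$ of positive probability, and let $\rho$ be the conditional law of $\tau^i$. Let $V$ and $R$ refer to $X^i$ and $\varphi_i$. There are a coupling $(U,Z)$ of $\rho$ with the law of $X^i$, and a finitely valued function $L$ of $Z$, such that
\begin{equation}\label{choice}
g-\frac18I(U;L)\gs\frac12V(\rho),\quad\mbox{where}\;\;g=\E\langle U,\E(Z|L)\rangle .
\end{equation}
If $V(\rho)=0$, take $L$ constant. Otherwise take an almost optimal coupling and choose $L$ so that $\E(Z|L)$ is close to $Z$ in $L_1$. This suffices because $U$ is bounded and $I(U;L)\ls I(U;Z)$.

Given $\tau$ and $H_{<i}$, draw $L_i$ from the conditional law of $L$ given $U=\tau^i$. Independently draw $S^i$ from the law proportional to $e^{-\varphi_i(\tau^i-s)}\rho(ds)$. Let $g_i$ be the number $g$ in (\ref{choice}), regarded as a function of $H_{<i}$.

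\step{2} \emph{The information is paid for by the gain.} Work conditionally on the value of $H_{<i}$. The pair $H_i$ depends on $\tau$ only through $\tau^i$, and its two components are independent given $\tau^i$. Hence $I(\tau;H_i)\ls I(U;L)+I(\tau^i;S^i)$. The equality case of (\ref{gibbs}) gives
$$
I(\tau^i;S^i)+\E\varphi_i(\tau^i-S^i)\ls R(\rho).
$$
By Proposition \ref{oneblock} and (\ref{choice}), $R(\rho)\ls1200g-150I(U;L)$. Therefore $I(\tau;H_i)+\E\varphi_i(\tau^i-S^i)\ls1200g$. Now average over $H_{<i}$ and sum over $i$. With $S=(S^1,\dots,S^m)$, the chain rule and data processing give
\begin{equation}\label{chain}
I(\tau;S)+\E\Phi(\tau-S)\ls1200\sum_i\E g_i .
\end{equation}

\step{3} \emph{The gain is at most $W_X(T)$.} Using fresh independent randomness for each $i$, draw $\tilde X^i$ from the law of $Z$ given $L=L_i$. Here $(Z,L)$ is the pair chosen for the actual value of $H_{<i}$. The vectors $\tilde X^1,\dots,\tilde X^{i-1}$ are functions of $H_{<i}$ and of this fresh randomness. So conditionally on them and on $H_{<i}$, the variable $L_i$ has the law of $L$, and $\tilde X^i$ has the law of $X^i$. It follows that $\tilde X=(\tilde X^1,\dots,\tilde X^m)$ has the law of $X$. Moreover $\E\langle\tau^i,\tilde X^i\rangle=\E g_i$. Consequently
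$$
\sum_i\E g_i=\E\langle\tau,\tilde X\rangle\ls W_X(T).
$$
By (\ref{chain}), for some value $s$ of $S$ the conditional law $\nu$ of $\tau$ satisfies
$$
D(\nu\|\mathrm{law}(\tau))+\int\Phi(t-s)\,\nu(dt)\ls1200\,W_X(T).
$$
The assertion now follows from (\ref{gibbs}).
\end{dwd}

\noindent We can now prove the main result.

\begin{theo}\label{main}
Let $f$ be a profile. Suppose that $X^1,\dots,X^m$ are independent, symmetric and $\alpha$-regular, and that each of them satisfies $\SMP(f,\kappa)$. Then $X=(X^1,\dots,X^m)$ satisfies $\SMP(f,\kappa')$ with
$$
\kappa'=\frac c\alpha\min\Big\{\kappa,\frac1{\log(6\alpha)}\Big\}.
$$
\end{theo}
\begin{dwd}
Fix $p\gs1$. Put $\Delta=f(p)/p$, $\ell=2\log(6\alpha)$ and $\gamma=\min\{\kappa,1/(2\ell)\}/\Delta$. Let $\psi_i(u)=\log\E\exp(X^i_u/(6\alpha))$ and $\varphi_i=\Delta\min\{\psi_i,p\}$.

\step{1} \emph{$\varphi_i$ is a $\gamma$-cost for $X^i$.} Parts 1 and 2 of Lemma \ref{laplace} show that for every $q>0$
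\begin{equation}\label{both}
\psi_i(u)>q\quad\Longrightarrow\quad\|X^i_u\|_{\max\{q,1\}}>q .
\end{equation}
For (H1) put $q=r/\Delta$. Then $q<p$, and $\psi_i(t-s)>q$ for distinct $s,t\in T$. If $q\gs1$, then $|T|\gs e^{\Delta q}\gs e^{f(q)}$, so $W_{X^i}(T)\gs\kappa q$ by (\ref{both}). If $q<1$, two points of $T$ already give $W_{X^i}(T)\gs q/2$.

For (H2) put $q=r/(\Delta\ell)$, so that $\psi_i(u)>q$. Let $B$ be an event of probability $e^{-r}$ on which $X^i_u$ takes its largest values. If $q\gs1$, then (\ref{both}) and part 3 of Lemma \ref{laplace} give $\P(X^i_u\gs q/2)\gs e^{-\ell q}\gs e^{-r}$. Hence $\E(X^i_u|B)\gs q/2$. If $q<1$, we use $\P(B)\ls1/2$ and symmetry to get $\E(X^i_u|B)\gs\|X^i_u\|_1>q$.

Finally $\min\{\varphi_i(u),1\}\ls\Delta\|X^i_u\|_1^2$, which implies (H3).

\step{2} \emph{Conclusion.} Let $|T|\gs e^{f(p)}$. By homogeneity we may assume that the separation of $T$ in $L_p$ is $A=37\alpha p$. The function $\Psi(u)=\sum_i\psi_i(u^i)=\log\E\exp(X_u/(6\alpha))$ is convex and even.

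Suppose that $\Psi(t-s)<p$ and $\Psi(\tilde t-s)<p$ for some $t,\tilde t\in T$ and some point $s$. Then $\Psi((t-\tilde t)/2)<p$, so $\E\exp(|X_{t-\tilde t}|/(12\alpha))\ls2e^p$. By (\ref{mom}), $\|X_{t-\tilde t}\|_p\ls36\alpha p$, and thus $t=\tilde t$.

Since $\Phi=\sum_i\varphi_i\gs\Delta\min\{\Psi,p\}$, for each $s$ all points $t\in T$ but at most one satisfy $\Phi(t-s)\gs f(p)$. Theorem \ref{costs} yields
$$
\exp(-1200W_X(T)/\gamma)\ls2e^{-f(p)}\ls e^{-0.3f(p)} .
$$
Therefore $W_X(T)\gs c\gamma\Delta p\gs\kappa'A$.
\end{dwd}

\begin{coro}\label{iff}
For a symmetric vector $X$ with all moments finite the following are equivalent, with constants depending only on each other.
\begin{enumerate}
\item There is $\kappa>0$ such that for every $m$ the vector of $m$ independent copies of $X$ satisfies $\SMP(\kappa)$.
\item $X$ satisfies $\SMP(\kappa)$ for some $\kappa>0$ and is $\alpha$-regular for some $\alpha$.
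\end{enumerate}
\end{coro}
\begin{dwd}
In view of Theorem \ref{main} it remains to deduce regularity from 1, and we argue as in \cite{LT}. Fix $u$ with $X_u\not\equiv0$ and $1\ls q\ls p$. Take $k=\lceil p/q\rceil$ groups, each of $N=\lceil e^q\rceil$ independent copies of $X$. Let $T$ consist of the points which equal $u$ on one copy in each group and vanish elsewhere. Then $|T|=N^k\gs e^p$, and $T$ is $\|X_u\|_p$-separated in $L_p$. The expected maximum is at most $kN^{1/q}\|X_u\|_q\ls4e\frac pq\|X_u\|_q$. So (\ref{reg}) holds with $\alpha=4e/\kappa$.
\end{dwd}

\noindent Here are three applications.

\begin{coro}\label{examples}
Let $X^1,\dots,X^m$ be independent and symmetric.
\begin{enumerate}
\item If they are $\alpha$-regular and of dimension at most $d$, then $X$ satisfies $\SMP(c/(\alpha^2d))$.
\item If $X^i$ is a Haar distributed orthogonal matrix of size $d_i$, then $X$ satisfies $\SMP(c)$, whatever the sizes are.
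\item If they are $\alpha$-regular and rotation invariant, then $X$ satisfies $\SMP(f,c/\alpha^2)$ with $f(p)=p^2$.
\end{enumerate}
\end{coro}
\begin{dwd}
By Theorem \ref{main} it suffices to treat a single block $Z$.

1. Put $w=W_Z(T)$. In the seminorm $\|Z_u\|_1$ the set $T$ has diameter at most $2w$. If $|T|\gs e^p$, comparison of volumes gives two points at distance at most $4w/(e^{p/d}-1)\ls4wd/p$. By (\ref{reg}) their distance in $L_p$ is at most $4\alpha dw$. So $Z$ satisfies $\SMP(1/(4\alpha d))$. The case $d=1$ contains the Gaussian and Bernoulli minorations, which we use from now on.

2. Let $G$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries, so that $\E\|G\|_{op}\ls2$. Let $Y$ be $G$ conditioned on $\|G\|_{op}\ls48$, an event of probability at least $23/24$. Then $Y$ is log-concave. By polar decomposition, $G=ZP$ and $Y=ZQ$ in law, where $P,Q$ are positive matrices independent of $Z$. Moreover $\E Q=\delta\,\mathrm{Id}$, where
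$$
\delta\gs\frac{\E\|Y\|_{HS}^2}{48d}\gs c,
$$
because $\P(\|G\|_{HS}^2\gs d/2)\gs1/12$. Every contraction is a convex combination of orthogonal matrices. Hence Jensen's inequality gives
$$
W_G(T)\ls2W_Z(T),\qquad\delta\|Z_t\|_p\ls\|Y_t\|_p\ls48\|Z_t\|_p .
$$
Also $\|Y_t\|_p\ls2\|G_t\|_p$. Thus $Z$ inherits regularity from $Y$ and the minoration from $G$.

3. Let $G$ be a standard Gaussian vector. Integration in polar coordinates shows that $W_Z=\sigma W_G$ for some $\sigma\gs0$, and so $\|Z_u\|_1=\sigma\|G_u\|_1$. If $|T|\gs e^{p^2}$, the Gaussian minoration at the order $p^2$ gives $W_Z(T)\gs cp\min_{s\neq t}\|Z_{t-s}\|_1\gs cA/\alpha$.
\end{dwd}

\section{Bobkov--Nazarov domination}\label{sect4}

We turn to the converse. The moment form of the Bobkov--Nazarov inequality \cite{BN} states that $\|Y_t\|_p\ls C\|\ccE_t\|_p$ for isotropic unconditional log-concave $Y$. It is one of the main tools of \cite{Bed1}. Regularity alone does not give it. For example, let $\xi$ be a standard exponential variable independent of a standard Gaussian vector $G$. The vector $\sqrt\xi\,G$ is regular, but it violates the inequality by a factor $c\sqrt n$ at $t=(1,\dots,1)$ and $p=n$. The minoration changes the picture.

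\begin{theo}\label{conv}
Let $X$ be an unconditional $\alpha$-regular vector in $\R^n$ which satisfies $\SMP(\kappa)$, normalized by $\E|X_i|=1$. Put $L=1+\log n$. Then
\begin{equation}\label{bn}
\|X_t\|_p\ls KL\|\ccE_t\|_p\quad\mbox{for all}\;t\;\mbox{and}\;p\gs1.
\end{equation}
Moreover there is an unconditional log-concave vector $Y$ such that
$$
\|X_t\|_p\ls\|Y_t\|_p\ls KL^2\|X_t\|_p\quad\mbox{for all}\;t\;\mbox{and}\;p\gs1.
$$
\end{theo}
\begin{dwd}
Call $a\in\R^n_+$ a \emph{$p$-witness} if it has at most $p$ nonzero coordinates and $\langle|u|,a\rangle\ls\||X|_u\|_p$ for all $u$. Let $t\neq0$ have at most $p$ nonzero coordinates and put $S=|X|_t$. Set $a_i=\E S^{p-1}|X_i|/\|S\|_p^{p-1}$ on the support of $t$ and $a_i=0$ elsewhere. By H\"older's inequality $a$ is a $p$-witness, and $\langle|t|,a\rangle=\|S\|_p$.

\step{1} \emph{Every $p$-witness satisfies $|a|_1\ls\lambda p$, where $\lambda=2e^2\alpha L/\kappa$.} Let $k\ls p$. Let $J$ index the $k$ largest coordinates of $a$, and let $b$ be the smallest of them. For $u$ supported in $J$, (\ref{sparse}) and (\ref{reg}) give
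$$
b|u|_1\ls\big\||X|_u\big\|_p\ls2\alpha\frac pk\|X_u\|_k .
$$
Let $T$ be a maximal subset of $[-1,1]^J$ whose points are at $\ell_1$ distance at least $e^{-2}k$. An $\ell_1$ ball of this radius has volume at most $(2/e)^k$, so $|T|\gs e^k$. Since $W_X(T)\ls k$, the minoration at the order $k$ yields $b\ls2e^2\alpha p/(\kappa k)$. Now sum over $k$.

\step{2} \emph{Proof of (\ref{bn}).} Let $p$ be even, let $k_i$ be nonnegative even integers with sum $p$, and let $J=\{i:k_i>0\}$. By Step 1, $\|\sum_{i\in J}|X_i|\|_p\ls\lambda p$. The inequality between the arithmetic and geometric means gives
$$
\E\prod_{i\in J}|X_i|^{k_i}\ls\prod_{i\in J}k_i^{k_i}\cdot\E\Big(\frac1p\sum_{i\in J}|X_i|\Big)^p\ls(e\lambda)^p\prod_{i\in J}k_i!=(e\lambda)^p\,\E\prod_{i\in J}|\ccE_i|^{k_i}.
$$
Expanding $X_t^p$ we get (\ref{bn}) for even $p$. The general case follows from the regularity of $\ccE$.

\step{3} \emph{The vector $Y$.} For $a\in\R^n_+$ put
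$$
N(a)=\sup_{u\gs0}\big\{\langle u,a\rangle-\log\E\exp(|X|_u)\big\}.
$$
This function is convex, nonnegative and nondecreasing in each coordinate, and it vanishes on $[0,1]^n$. By (\ref{mom}), $N(a)\ls p$ for every $p$-witness $a$. Let $M=2\lambda\log(2n)$, and let $Y$ have density proportional to
$$
\exp(-|y|_1/\lambda-N(|y|/M)).
$$
Then $Y$ is unconditional and log-concave. The event $\lambda|\ccE|_\infty\ls M/2$ has probability at least $1/2$. So the density of $Y$ with respect to the law of $\lambda\ccE$ equals $\beta\exp(-N(|y|/M))$ with $1\ls\beta\ls2$. In particular
\begin{equation}\label{propY}
\E\exp(N(|Y|/M))\ls2,\qquad\E|Y_i|\gs\lambda/8 .
\end{equation}
Fix $p\gs1$ and $t\neq0$, normalized by $\|X_t\|_p=p$, and put $S=|X|_{t'}$.

\step{4} \emph{The upper bound.} By (\ref{sparse}) and (\ref{reg}), $\|S\|_k\ls2\alpha\max\{k,p\}$ for all $k\gs1$. Hence
$$
\E\exp(S/(12\alpha))\ls e^{p/6}+\sum_{k\gs1}(e/6)^k\ls e^p .
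$$
Thus $N(a)\gs\langle|t'|,a\rangle/(12\alpha)-p$. By (\ref{propY}) and (\ref{mom}), $\||Y|_{t'}\|_p\ls36\alpha Mp$. By (\ref{hit1}) and (\ref{contr}),
$$
\|Y_{t''}\|_p\ls2\lambda\|\ccE_{t''}\|_p\ls C\lambda\|\va_t\|_p\ls C\lambda p .
$$
Together these give $\|Y_t\|_p\ls KL^2\|X_t\|_p$.

\step{5} \emph{The lower bound.} By (\ref{bn}), (\ref{hit1}), (\ref{contr}) and (\ref{propY}),
$$
\|X_{t''}\|_p\ls KL\|\va_t\|_p\ls K\|Y_t\|_p .
$$
Choose a $p$-witness $a$ with $\langle|t'|,a\rangle=\|S\|_p$. Since $M\gs2$, on the event $\lambda|\ccE|_\infty\ls M/2$ we have $(a+\lambda|\ccE|)/M\ls(a+\mathbf 1)/2$. By convexity, $N$ is at most $p/2$ at this point. The lack of memory of the exponential law and Step 1 now give
$$
\P(|Y|\gs a)\gs e^{-|a|_1/\lambda}\,\E\exp\big(-N((a+\lambda|\ccE|)/M)\big)\gs\tfrac12e^{-3p/2}\gs e^{-3p}.
$$
So $\|X_{t'}\|_p\ls\|S\|_p\ls e^3\||Y|_{t'}\|_p\ls2e^3\|Y_t\|_p$. Hence $\|X_t\|_p\ls K\|Y_t\|_p$, and it remains to multiply $Y$ by $K$.
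\end{dwd}

\noindent The next example shows that (\ref{bn}) is sharp and that a logarithmic loss is needed in the second assertion too.

\begin{theo}\label{harm}
Let $X_k=\va_k(1+\xi/k)$, $1\ls k\ls n$, where $\xi$ is a standard exponential variable independent of the signs. Then $X$ is $C$-regular and satisfies $\SMP(c)$. If $Y$ is any log-concave vector with $\|Y_t\|_p\gs\|X_t\|_p$ for all $t$ and $p\gs1$, then
$$
\max_k\E|Y_k|\gs c\log n,\quad\mbox{although}\quad\max_k\E|X_k|\ls2 .
$$
\end{theo}
\begin{dwd}
Write $\omega(t)=\sum_k|t_k|/k$.

\step{1} \emph{Moments.} Clearly $\|X_t\|_p\ls\|\va_t\|_p+p\,\omega(t)$. By (\ref{sparse}) and $\|\xi\|_p\gs p/e$,
\begin{equation}\label{lowh}
\|X_t\|_p\gs\frac p{2e}\sum_{k\ls p}\frac{|t_k|}k .
\end{equation}
By (\ref{hit2}), $\sum_{k>p}p|t_k|/k\ls C\|\va_t\|_p$. Together with (\ref{contr}) this gives $\|X_t\|_p\sim\|\va_t\|_p+p\,\omega(t)$. In particular $X$ is regular.

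\step{2} \emph{The minoration.} Let $|T|\gs e^p$ and $w=W_X(T)\gs W_\va(T)$. We look for two points of $T$ with $\|X_{t-s}\|_p\ls Cw$. If $p<12$, any two points will do, by regularity. So let $p\gs12$. Adding coordinates on which $T$ vanishes, we may assume that $n\gs p$.

Apply (\ref{cover}) to $\va$ with $q=p/3$. After a translation we are left with more than $e^{2p/3}$ points satisfying $\|\va_t\|_p\ls Cw$. By (\ref{hit1}) they satisfy $\sum_{k\ls p}|t_k|\ls b$, where $b=Cw$.

Put $d=\lfloor p/12\rfloor$. Divide the space of the first $d$ coordinates into boxes with sides $bk/d^2$, $1\ls k\ls d$. The boxes which meet the $\ell_1$ ball of radius $b$ lie in the $\ell_1$ ball of radius $2b$. So their number is at most
$$
\frac{(4b)^d}{d!}\cdot\frac{d^{2d}}{b^d\,d!}\ls(4e^2)^d\ls e^{p/3}.
$$
Hence two of our points $s,t$ fall into one box. Splitting the sum at $k=d$ and $k=p$ we get
$$
p\,\omega(t-s)\ls\frac{pb}d+\frac{2pb}d+C\|\va_{t-s}\|_p\ls Cw .
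$$
By Step 1, $\|X_{t-s}\|_p\ls Cw$.

\step{3} \emph{The obstruction.} Let $Z=Y-Y'$, where $Y'$ is an independent copy of $Y$. Then $Z$ is log-concave and $\|Z_t\|_p\gs\|Y_t\|_p-|\E Y_t|$. By (\ref{lowh}),
$$
\liminf_{p\to\infty}\|Z_t\|_p/p\gs\omega(t)/(2e).
$$
So $Z$ has a density $e^{-U}$ with $U$ convex and lower semicontinuous. Moreover $\E e^{|Z_t|}<\infty$ is possible only if $\omega(t)\ls2$, because $\|Z_t\|_p\ls\frac pe(\E e^{|Z_t|})^{1/p}$.

Suppose that an affine function with slope $t$ lies below $U$. Since $U$ is even and grows at least linearly, $\E e^{\theta|Z_t|}<\infty$ for all $\theta<1$. Hence $\omega(t)\ls2$. Being the supremum of such affine functions, $U$ is Lipschitz and $\omega(\nabla U)\ls2$ almost everywhere.

Let $h_k$ be the density of $Z_k$. Integrating first along the $k$-th axis we get
$$
\E|\partial_kU(Z)|=\int|\partial_ke^{-U}|\gs2\sup h_k\gs\frac1{4\E|Z_k|}.
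$$
The last step uses $\P(|Z_k|\ls2\E|Z_k|)\gs1/2$. Therefore $\sum_k1/(k\E|Z_k|)\ls8$. Since $\E|Z_k|\ls2\E|Y_k|$, the assertion follows.
\end{dwd}

\section{Common witness}\label{sect5}

The last example violates the Bobkov--Nazarov inequality. We now show that adding this inequality to the assumptions does not restore log-concavity, even at the level of expected suprema.

\begin{theo}\label{tree}
For infinitely many $n$ there is an unconditional vector $X$ in $\R^n$ which is $C$-regular, satisfies $\SMP(c)$, and has $\E|X_i|\gs c$ and $|X|\ls|\ccE|$ almost surely, with the following property. If $Y$ is centered and log-concave and
$$
W_X(T)\ls W_Y(T)\ls g\,W_X(T)\quad\mbox{for all finite}\;T,
$$
then $g\gs c\sqrt{\log n}$.
\end{theo}

\noindent In the proof a witness which depends on a pair of points has to be replaced by a common one, which is the problem posed in \cite{Bed1}. We use a variant of the prefix counting argument of \cite[Section 3]{BMM1} and include its proof.

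\begin{lema}\label{library}
Let $q$ be a positive integer, and let $\ccF$ and $\ccL$ be families of subsets of $\{1,\dots,n\}$ of size at most $q$. Suppose that for each $F\in\ccF$ there is a random member of $\ccL$ which contains each given element of $F$ with probability at least $1/2$. Then $|\ccF|\ls(q+1)(4^q|\ccL|)^2$.
\end{lema}
\begin{dwd}
Fix $k\ls q$. Write the $N$ members of $\ccF$ of size $k$ as increasing words $(F_1,\dots,F_k)$. Let $\ell_j(F)$ be minus the logarithm of the conditional probability of $F_j$ given $F_1,\dots,F_{j-1}$, under the uniform law on these words. Then $\ell_j\gs0$ and $\sum_j\ell_j(F)=\log N$.

By averaging, for each $F$ there is $B\in\ccL$ such that the set $J=\{j:F_j\in B\}$ satisfies $\sum_{j\notin J}\ell_j(F)\ls\frac12\log N$. There are at most $4^q|\ccL|$ possible pairs $(J,F\cap B)$, and such a pair determines the letters at the positions in $J$.

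Fix the pair and generate a word letter by letter. At the positions in $J$ use the prescribed letter, stopping if the resulting prefix does not occur. At the other positions use the conditional law above. Each word $F$ attached to this pair appears with probability $\exp(-\sum_{j\notin J}\ell_j(F))\gs N^{-1/2}$. So there are at most $N^{1/2}$ such words. Hence $N\ls4^q|\ccL|N^{1/2}$.
\end{dwd}

\noindent{\bf Proof of Theorem \ref{tree}.} Let $h$ be a large integer. Take a rooted tree of depth $h$ in which every inner vertex has $b=\lceil e^{4h}\rceil$ children. The coordinates are the vertices other than the root, so $\log n\sim h^2$. Write $u\preceq v$ if $u$ is a coordinate on the path from the root to $v$, including $v$. Let $\xi_v=|\ccE_v|$ and define
$$
X_v=\ccE_v\,1\Big\{\sum_{u\preceq v}\xi_u\ls5h\Big\},\qquad P=\Big\{a\in\R^n_+:\sum_{u\preceq v}a_u\ls h\;\;\mbox{for all}\;v\Big\}.
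$$
Then $|X|\in5P$. Put
$$
M_p(t)=\max\{\langle|t|,a\rangle:a\in P,\ |a|_1\ls p\}.
$$

\step{1} \emph{Comparison with products.} For $\theta\in P$ let $X^\theta_v=\mathrm{sign}(\ccE_v)\min\{\xi_v,1+\theta_v\}$. These variables are independent and have log-concave tails, so $X^\theta$ satisfies $\SMP(c)$ by Corollary \ref{examples}.

Given $X^\theta$, each excess $(\xi_u-1-\theta_u)_+$ has mean at most $1$. So the excesses along the path to $v$ sum to at most $3h$ with conditional probability at least $2/3$, and in that case $X_v=\ccE_v$. Thus $\E(|X_v|\,|X^\theta)\gs\frac12|X^\theta_v|$. In particular $\E|X_v|\gs c$. By Jensen's inequality and the contraction principle,
\begin{equation}\label{dom}
W_{X^\theta}(T)\ls2W_X(T),\qquad\|X^\theta_t\|_p\ls2\|X_t\|_p .
\end{equation}

\step{2} \emph{Moments.} Let $0\ls a\ls\theta$ and $|a|_1\ls p$. There are at most $p$ coordinates with $a_v\gs1$, and $\P(|X^\theta|\gs a)\gs e^{-p}$. Use (\ref{sparse}) for these coordinates, and (\ref{hit2}) and (\ref{contr}) for the others. This gives
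\begin{equation}\label{wit}
\|\va_t\|_p+\langle|t|,a\rangle\ls C\|X^\theta_t\|_p .
\end{equation}
Conversely, $\|X_{t''}\|_p\ls\|\ccE_{t''}\|_p\ls C\|\va_t\|_p$. Let $\Gamma$ be the sum of the $\xi_v$ over the support of $t'$. Then $|X|_{t'}\ls(5+\Gamma/p)M_p(t)$ and $\|\Gamma\|_p\ls2p$. Together with (\ref{dom}) and (\ref{wit}) we obtain
\begin{equation}\label{momtree}
\|X_t\|_p\sim\|\va_t\|_p+M_p(t).
\end{equation}
Since $M_p\ls\frac pqM_q$ for $q\ls p$, the vector $X$ is regular.

\step{3} \emph{Reduction to supports.} By regularity, $\SMP(c)$ follows from the next claim. There is an absolute constant $C_1$ such that, for every integer $q\gs1$, each set $T$ with $|T|=\lceil e^{C_1q}\rceil$ contains two points with $\|X_{t-s}\|_q\ls CW_X(T)$. The constants $C$ below do not depend on $C_1$.

Normalize so that $W_X(T)=q$. Apply (\ref{cover}) to $X^0$ and translate. By (\ref{dom}) and (\ref{wit}) we get a set $T_0$ with $|T_0|\gs e^{(C_1-1)q}$, $W_X(T_0)\ls q$ and $\|\va_t\|_q\ls Cq$ for $t\in T_0$. Let $\hat t$ be obtained by keeping the $q$ largest coordinates of $t$ and rounding them toward zero to integers. Let $J(t)$ be the support of $\hat t$. By (\ref{hit1}),
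$$
|J(t)|\ls q,\qquad|\hat t|_1\ls Cq,\qquad|t-\hat t|_\infty\ls C .
$$
Apply (\ref{cover}) to $X^\theta$ and use (\ref{wit}). For each $\theta\in P$ we get fewer than $e^q$ centers in $T_0$ such that every $t\in T_0$ has a center $s$ with
\begin{equation}\label{centre}
\sum_{v\notin J(s)}|\hat t_v|a_v\ls Cq\quad\mbox{for all}\;0\ls a\ls\theta,\ |a|_1\ls q .
\end{equation}

\step{4} \emph{Few values of $\theta$ suffice.} Let $a\in P$ have integer coordinates and $|a|_1\ls q$. Given $\xi\gs a$, the variables $\xi_u-a_u$ are again independent standard exponentials. For each $v$ with $a_v>0$ the event $\sum_{u\preceq v}(\xi_u-a_u)\ls4h$ is decreasing and has conditional probability at least $3/4$. By the Harris inequality,
$$
\P(|X|\gs a)\gs e^{-q}(3/4)^q\gs e^{-2q}.
$$
There are at most $4^q|T|$ such vectors $a$ supported in one of the sets $J(t)$. Take $\lceil(C_1+3)qe^{2q}\rceil$ independent copies $\theta^j$ of $|X|/5$, which takes values in $P$. With positive probability each of these vectors $a$ satisfies $a\ls5\theta^j$ for some $j$. Fix such a choice, and let $S$ be the set of all the corresponding centers. Then $|S|\ls2(C_1+3)e^{4q}$.

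Rounding $a$ down to integers changes the sum in (\ref{centre}) by at most $|\hat t|_1$. So for every $t\in T_0$ and every $a\in P$ with $|a|_1\ls q$ there is $s\in S$ with $\sum_{v\notin J(s)}|\hat t_v|a_v\ls Cq$.

\step{5} \emph{The minoration.} By the minimax theorem, for each $t\in T_0$ there is a random $s\in S$ such that
$$
\sum_v|\hat t_v|a_v\,\P(v\notin J(s))\ls Cq\quad\mbox{for all}\;a\in P,\ |a|_1\ls q .
$$
Let $F(t)=\{v\in J(t):\P(v\in J(s))\gs1/2\}$. Then $M_q(\hat t1_{F(t)^c})\ls Cq$, and so $M_q(t-\hat t1_{F(t)})\ls Cq$.

By Lemma \ref{library} there are at most $(q+1)(4^q|S|)^2$ different sets $F(t)$. Each of them supports at most $C^q$ integer vectors of $\ell_1$ norm at most $Cq$. If $C_1$ is large enough, the number of different vectors $\hat t1_{F(t)}$ is therefore less than $|T_0|$. Two points $s,t\in T_0$ with the same vector satisfy $M_q(t-s)\ls Cq$. By (\ref{momtree}), $\|X_{t-s}\|_q\ls Cq$, which proves the claim.

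\step{6} \emph{The obstruction.} Replacing $Y$ by $Y-Y'$ and $g$ by $2g$, we may assume that $Y$ is symmetric. We may also assume that $g\ls h$. Two-point sets give $\E|Y_t|\ls g|t|_2$, so the covariance of $Y$ is at most $Cg^2\,\mathrm{Id}$.

Fix an inner vertex, and let $B$ be any set of $\lceil e^h\rceil$ of its children. Using (\ref{dom}) with $\theta=h1_B$ we get
$$
2e\max_{v\in B}\|Y_v\|_h\gs\E\max_{v\in B}|Y_v|\gs\E\max_{v\in B}|X_v|\gs ch .
$$
So at least $b/2$ children have $\|Y_v\|_h\gs ch$. By regularity of $Y$ and part 3 of Lemma \ref{laplace}, they satisfy $\P(|Y_v|\gs c_1h)\gs e^{-h}$ for an absolute constant $c_1>0$.

In the space $\R^b$ of the children's coordinates consider two sets. Let $A_1$ be the set where at least $be^{-h}/4$ coordinates have modulus at least $c_1h$. Let $A_0$ be the set where all moduli are at most $c_1h/2$. Then $A_1$ has probability at least $e^{-h}/4$, and the Euclidean distance between $A_0$ and $A_1$ is at least $che^{3h/2}$.

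We now use exponential concentration, as in the treatment of disjoint supports in \cite{Bed1}. By \cite{Kla}, a log-concave measure on $\R^b$ with covariance at most $\sigma^2\mathrm{Id}$ has Poincar\'e constant at most $C\sigma^2\log b$. By \cite{GM} this implies
$$
\mathrm{dist}(A_0,A_1)\ls Cg\sqrt{\log b}\;\log\frac2{\P(A_0)\P(A_1)} .
$$
For large $h$ it follows that $\P(A_0)\ls\exp(-e^h)$. There are at most $b^h$ inner vertices. So with probability at least $1/2$ each of them has a child with $|Y_v|>c_1h/2$, and then some branch has $\sum|Y_v|\gs c_1h^2/2$.

Let $T$ consist of all vectors which equal $\pm1$ on one branch and vanish elsewhere. Then $W_Y(T)\gs c_1h^2/4$, whereas $W_X(T)\ls5h$. Hence $g\gs ch\gs c\sqrt{\log n}$.
\par\rightline{$\blacksquare$}

\end{document}
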